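# When can labels rescue a deep forest?

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang, Garreau and von Luxburg showed that a forest is inconsistent if its weights stay concentrated on a few observations, provided that its trees ignore the responses. We determine how far this proviso can be removed for trees with hyperplane splits.

It can be removed when the number of trees is bounded, the covariates have a bounded density, and the noise is i.i.d. without atoms. In particular, no splitting rule makes a bounded number of deep trees consistent in this setting.

It cannot be removed when the number of trees grows. For uniform covariates in dimension $d\ge3$ and any symmetric atomless noise with a finite fourth moment, we construct a forest that is consistent for every continuous regression function. Its trees are fully grown, use no subsampling, preserve nearest neighbors, and have cells of diameter $O_P(n^{-1/d})$. With probability tending to one, the whole forest bases its prediction on at most four observations. The construction also works in the plane for an explicit noise law.

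The lower bound rests on a geometric result: hyperplane trees induce, in expectation, only exponentially many partitions of $n$ points drawn from a bounded density on the cube.

## 1 Introduction

A forest predicts by a weighted average of the responses. Tang, Garreau and von Luxburg (2018), cited below as [TGL], call it *diverse* if the expected sum of the squared weights tends to zero. They prove that diversity is necessary for consistency [TGL, Lemma 1]. They deduce that forests of deep trees without subsampling fail when the trees preserve nearest neighbors [TGL, Theorem 1], or are fully grown with cells of diameter of order $n^{-1/d}$ [TGL, Proposition 1].

All three results assume that the weights do not depend on the responses. Under this assumption, the sum of the squared weights is proportional to a variance. Most trees used in practice do look at the responses, and then large weights may fall on errors that cancel each other. Even the familiar statement that a single deep tree is inconsistent now needs a proof. An oblique tree can confine a noisy observation to a leaf of negligible volume and give the surrounding space to a better one.

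We show that such cancellation can be complete, but only with many trees.

1. **A lower bound for every splitting rule.** If the covariates have a bounded density and the noise has no atoms, then diversity is necessary for any forest with a bounded number of hyperplane trees. The splitting rule may use all the responses, and even the true regression function.
2. **A consistent forest without diversity.** In every dimension $d\ge2$, for uniform covariates and suitable noise, there is a supervised forest that satisfies all the other hypotheses of the three results above and is consistent. The number of trees may tend to infinity arbitrarily slowly. Gaussian noise is allowed as soon as $d\ge3$.

## 2 Background on supervised forests

We observe $Y_i=\eta(X_i)+\varepsilon_i$ for $1\le i\le n$. The points $X_1,\dots,X_n$ and the query $X$ are i.i.d. with law $\mu$ on $[0,1]^d$, and $\eta$ is measurable. The dimension $d$ is fixed. We write $\mu_n$ for the empirical measure of the $X_i$, and $|A|$ for the volume of $A\subset\mathbb R^d$. An estimator is *consistent* if its risk $\mathbb E|\widehat\eta_n(X)-\eta(X)|^2$ tends to zero.

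**Assumption 1.** *The law $\mu$ has a density bounded by $f_{\max}$. The $\varepsilon_i$ are i.i.d., independent of the covariates, and centered with variance $\sigma^2<\infty$. Their law has no atoms.*

The concentration function $Q(\ell):=\sup_y\mathbb P(y\le\varepsilon_1\le y+\ell)$ then tends to zero as $\ell\to0$.

**Hyperplane trees.** A hyperplane tree is a finite binary tree of cells with root $[0,1]^d$. Each internal cell $K$ has children $K\cap\{u\cdot x\le s\}$ and $K\cap\{u\cdot x>s\}$, for some $u\ne0$ and $s\in\mathbb R$. Axis-aligned trees and random projection trees are examples. We write $A(x)$ for the leaf containing $x$, and $N(A)$ for the number of sample points in $A$.

Trees used for prediction are assumed to have no empty leaves. They are *deep* if every leaf contains at most $n_0$ points, with $n_0$ independent of $n$. They are *fully grown* if $n_0=1$.

**Supervised forests.** A forest of $T$ trees predicts
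$$
\widehat\eta_n(x)=\sum_{i=1}^nW_i(x)Y_i,\qquad W_i(x)=\frac1T\sum_{t=1}^T\frac{\mathbb 1\{X_i\in A^t(x)\}}{N(A^t(x))}.
$$
By a *supervised forest* we mean any measurable choice of the $T$ hyperplane trees from the labeled sample and independent randomness. The trees may be chosen jointly. If they are generated from i.i.d. seeds $\Theta$, the *infinite forest* ($T=\infty$) replaces the average over $t$ by the expectation over $\Theta$.

**Definition 1 (Conditions from [TGL]).** *A forest has the* UW-property *if its weights do not depend on the responses. It satisfies* diversity *if $\mathbb E\sum_iW_i(X)^2\to0$. A tree is* nearest-neighbor-preserving *if $\limsup_n\mathbb P(X_{(1)}(X)\in A(X))>0$, where $X_{(1)}(X)$ is the sample point closest to $X$.*

### 2.1 Related work

The lower bounds of [TGL], like those of Lin and Jeon (2006) for nonadaptive forests, treat the weights as independent of the noise. Arnould, Boyer and Scornet (2023) prove that fully grown median forests can be consistent without subsampling. Those forests have the UW-property, so they succeed by being diverse.

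The closest result for supervised trees is due to Chetverikov, Shaikh and Wilhelm (2026). They prove that deep bootstrap forests with a single covariate are inconsistent for any number of trees, by an argument that does not depend on the splitting criterion. They identify the offsetting of one response by others as the obstacle, and exclude it using the order of the real line. Our lower bound holds in every dimension, for a bounded number of trees. Our example shows that, for forests grown on the full sample, complete offsetting does occur from dimension two on.

Data-dependent partitions are classically handled by counting them (Lugosi and Nobel, 1996). The standard count for trees with $k$ leaves is $n^{O(dk)}$, which gives $\exp(O(n\log n))$ for deep trees. We need $\exp(O(n))$. For axis-aligned trees this is elementary, and in the plane it follows from the bound on crossing-free graphs of Ajtai, Chvátal, Newborn and Szemerédi (1982). In higher dimensions we adapt the cap-covering method of Ewald, Larman and Rogers (1970) and Bárány and Larman (1988), which is based on the regions of Macbeath (1952). We apply it to all the cells of a tree at once.

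Our example uses recursive ham-sandwich cuts, a device from range searching (Edelsbrunner and Welzl, 1986).

### 2.2 Overview of our results

Section 3 bounds the freedom that hyperplane trees have on random points. Section 4.1 turns this into the lower bound. Section 4.2 gives the example and combines the two in Corollary 1. The proofs are in the Appendix.

## 3 Hyperplane trees on random points

### 3.1 There are few partitions to choose from

Let $\Pi_n$ be the number of partitions of $\{X_1,\dots,X_n\}$ induced by the leaves of hyperplane trees. There is no restriction on depth or balance.

**Theorem 1 (Random points have exponentially many tree partitions).** *If $\mu$ has a density bounded by $f_{\max}$, then $\mathbb E\,\Pi_n\le(C_0f_{\max})^n$, where $C_0$ depends only on $d$.*

Parallel cuts already give $2^{n-1}$ partitions, so the exponential order is correct. Some assumption on the points is needed when $d\ge3$. Put $k$ points on a horizontal circle and $k$ points on the vertical axis above its center. The highest remaining point of the axis can be cut off together with any remaining point of the circle. This produces $k!$ partitions.

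### 3.2 Large leaves cannot avoid the sample

**Lemma 1 (Large leaves are populated).** *Suppose that $\mu$ has a density bounded by $f_{\max}$, and let $\gamma\in(0,1)$. There is $L_0=L_0(d,f_{\max},\gamma)$ such that the following holds with probability tending to one. For every hyperplane tree, and every union $U$ of its leaves that each have volume at least $L_0/n$, we have $\mu_n(U)\ge\mu(U)-\gamma$.*

Thus a deep tree cannot give most of the space to $o(n)$ well-chosen observations.

## 4 Supervised forests without diversity

### 4.1 Forests with boundedly many trees need diversity

**Proposition 1 (Small leaves prevent accurate predictions).** *Suppose that Assumption 1 holds, and let $p\in(0,1)$. There is $C_1=C_1(d,f_{\max},p)$ with the following property. If the integers $T,k\ge1$ and the number $\delta>0$ satisfy*
$$
Q(4Tk\delta)\le\exp(-C_1T^2k^2),
$$
*then for every supervised forest of $T$ trees and every $t\le T$,*
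$$
\limsup_{n\to\infty}\ \mathbb P\big(N(A^t(X))\le k\ \text{ and }\ |\widehat\eta_n(X)-\eta(X)|\le\delta\big)\le p.
$$

Accuracy on the small leaves imposes order $n$ approximate linear equations on the noise. Each holds with a probability that vanishes with $\delta$, whereas Theorem 1 allows the forest only $e^{O(Tn)}$ attempts.

**Theorem 2 (Bounded supervised forests without diversity are inconsistent).** *Under Assumption 1, the following hold for every $\eta$ and every supervised forest of $T_n$ hyperplane trees.*

1. *If $T_n$ is bounded and diversity fails, then $\widehat\eta_n(X)-\eta(X)$ does not tend to zero in probability.*
2. *The same conclusion holds if the trees are deep and $T_n\not\to\infty$.*
3. *If $T_n=T$ is a fixed integer, the leaves contain at most $n_0$ points, and the noise has a density bounded by $g_{\max}$, then*
$$
\liminf_{n\to\infty}\ \mathbb E|\widehat\eta_n(X)-\eta(X)|^2\ \ge\ g_{\max}^{-2}\exp(-CT^2n_0^2),\qquad C=C(d,f_{\max}).
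$$

Neither the condition on $\mu$ nor the absence of atoms can simply be deleted, even for one tree. Remark 1 in Appendix A gives an example for each.

### 4.2 Forests with many trees can be consistent without diversity

**Theorem 3 (Supervised nearest-neighbor-preserving forests can be consistent).** *Let $X$ be uniform on $[0,1]^d$. Suppose that Assumption 1 holds, that $\mathbb E\varepsilon_1^4<\infty$, and that one of the following is true:*

- *(a) $d\ge3$ and the noise is symmetric;*
- *(b) $\min\{\mathbb P(\varepsilon_1>0),\mathbb P(\varepsilon_1<0)\}>2/d$;*
- *(c) $d\ge2$ and the noise has law $\frac27\,\mathrm{Unif}[\frac{19}4,\frac{21}4]+\frac57\,\mathrm{Unif}[-\frac94,-\frac74]$.*

*There is an algorithm that builds a fully grown hyperplane tree on the entire labeled sample from a seed $\Theta\sim\mathrm{Unif}[0,1)$, such that for every continuous $\eta$:*

1. *The tree satisfies $\operatorname{diam}A(X)=O_P(n^{-1/d})$ and $\liminf_n\mathbb P(X_{(1)}(X)\in A(X))>0$.*
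2. *With probability tending to one, at most four sample points occur in $A(X)$ as the seed varies. Hence every forest of these trees has $\liminf_n\mathbb E\sum_iW_i(X)^2\ge1/4$.*
3. *The forest with $T\le\infty$ independent seeds has risk at most $C/T+o(1)$. The forest with seeds $0,1/T,\dots,(T-1)/T$ has risk at most $C/T^2+o(1)$. Here $C$ does not depend on $n$ or $T$, and $o(1)$ tends to zero as $n\to\infty$, uniformly in $T$.*

Taking $T=\infty$ shows that Lemma 1, Theorem 1 and Proposition 1 of [TGL] all become false without the UW-property, in every dimension $d\ge2$. Case (b) covers every centered atomless law with a finite fourth moment, once $d$ is large enough. For comparison with part 3, a forest of $T$ fully grown trees with the UW-property has risk at least $\sigma^2\,\mathbb E\sum_iW_i(X)^2\ge\sigma^2/T$.

**How the errors cancel.** Consider a cell in $\mathbb R^3$ with three sample points. By tilting the plane through them very slightly, a tree can give one side of the plane to any of the points and the other side to any other, leaving a sliver for the third. Mixing these trees produces any weights bounded by $1/2$, and the weights are the same on almost the whole cell. If one response is low, one central and one high, we can choose the weights to reproduce a given local mean exactly. Ham-sandwich cuts produce cells with this composition.

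The line leaves no room for this construction. The next statement follows the idea of Chetverikov, Shaikh and Wilhelm (2026), and we include it for completeness.

**Proposition 2 (Deep forests on the line are inconsistent).** *If $d=1$, Assumption 1 holds and $\eta$ is continuous, then no supervised forest of deep trees, finite or infinite, is consistent.*

Theorem 2, Theorem 3(c) and Proposition 2 together give the boundary.

**Corollary 1 (When labels can rescue a deep forest).** *Let $X$ be uniform on $[0,1]^d$, and let $T_n\in\mathbb N\cup\{\infty\}$. The following are equivalent:*

- *For some noise law satisfying Assumption 1, there is a supervised forest of $T_n$ deep, nearest-neighbor-preserving hyperplane trees that is consistent for every continuous $\eta$.*
- *$d\ge2$ and $T_n\to\infty$.*

## 5 Discussion

For unsupervised forests, averaging controls the noise only by spreading the weights. Supervised forests have a second mechanism: averaging can tune a few large weights until their errors cancel. Under Assumption 1, this mechanism needs an unbounded number of trees to reach consistency. An inconsistency proof for large supervised forests in dimension $d\ge2$ must therefore use more than depth, preservation of nearest neighbors, cells of diameter $O_P(n^{-1/d})$, or lack of diversity.

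Our forest is a counterexample rather than a practical proposal, and it does not decide the behavior of large CART forests. We leave two further questions open. (1) Under the hypotheses of Theorem 3, with a bounded noise density, the best limiting risk of $T$ fully grown trees lies between $e^{-CT^2}$ and $C/T^2$. We have not determined its order. (2) We do not know whether Theorem 3 holds for Gaussian noise in the plane.

# Appendix

Section A proves the statements above. It uses auxiliary lemmas proved in Section B and classical facts stated in Section C. Throughout, $a:=(2d)^d$. The positive constants $c$ and $C$ may change from line to line.

## A Proofs of the main results

**Proof of Theorem 1.** Almost surely, all the points are interior to the cube. Raising the thresholds of a tree slightly leaves its partition of the sample unchanged and moves every cut off the sample. We may therefore assume that every occupied leaf has positive volume.

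Apply Lemma 3 with $J=\lceil\log_2n\rceil$. Call an occupied leaf *small* if its volume is at most $2^{-J}$, and *large* otherwise. In the atlas of the tree:

- Each small leaf lies in one of at most $2an$ ellipsoids of level $J$. Each of these has volume at most $a/n$.
- Each large leaf $A$ lies in an ellipsoid of volume at most $2a|A|$. There are at most $2n$ large leaves.

A *scheme* consists of an atlas and a multiset of at most $2n$ of its ellipsoids, with total volume at most $2a$. The members of the multiset are the *large bins*, and the ellipsoids of level $J$ are the *small bins*. An atlas has at most $4an$ ellipsoids, so there are at most $e^{Cn}2^{(4a+2)n}$ schemes. They do not depend on the sample.

Every tree partition can be described by three objects: a scheme, an assignment of each point to a bin containing it, and a partition of the points assigned to each small bin. Each large bin represents a single leaf.

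Fix a scheme with $B\le2an$ small bins. A set of $m$ elements has at most $m!$ partitions. If we sum over all assignments of $s$ labeled points to the small bins, with occupancies $m_1,\dots,m_B$, then
$$
\sum m_1!\cdots m_B!=B(B+1)\cdots(B+s-1)\le(B+n)^s.
$$
Indeed, the sum counts the arrangements of the points into $B$ ordered lists. By independence of the points, the expected number of descriptions that use this scheme is at most
$$
\sum_{s=0}^n\binom ns(2af_{\max})^{n-s}\Big(\frac{af_{\max}}n\Big)^s(B+n)^s\le\big(a(2a+3)f_{\max}\big)^n.
$$
Summing over the schemes finishes the proof. $\square$

**Proof of Lemma 1.** Let $n\ge L_0$, and apply Lemma 3 with $J=\lceil\log_2(n/L_0)\rceil$. A leaf $A$ of volume at least $L_0/n$ satisfies $2^{-j-1}<|A|\le2^{-j}$ for some $j\le J$. It therefore fills at least a fraction $1/(2a)$ of an ellipsoid of the atlas.

Lemma 2(ii) attaches a bounded number of convex bodies to this ellipsoid. One of them lies inside $A$ and has volume at least $(1-\gamma/(2f_{\max}))|A|$. Replacing each leaf of $U$ by such a body gives a set $U'\subset U$ with $\mu(U')\ge\mu(U)-\gamma/2$.

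The set $U'$ is determined by the atlas and by a subset of the bodies attached to each of its ellipsoids. So it belongs to a deterministic list of at most $\exp(C2^J)\le\exp(2Cn/L_0)$ sets, where $C=C(d,f_{\max},\gamma)$. By Hoeffding's inequality, each set of the list has $\mu_n(U')<\mu(U')-\gamma/2$ with probability at most $e^{-n\gamma^2/2}$. Take $L_0>4C/\gamma^2$ and apply the union bound. $\square$

**Proof of Proposition 1.** We may take $t=1$. Let
$$
G:=\{x:\ N(A^1(x))\le k,\ \ |\widehat\eta_n(x)-\eta(x)|\le\delta\}.
$$
It suffices to prove that $\mathbb P(\mu(G)>p)\to0$. Draw $n$ further points from $\mu$, independently of everything else, and call them *test points*.

*Step 1: test points hit $G$ in many leaves.* Let $L=\max\{L_0,4k/p\}$, where $L_0$ is given by Lemma 1 with $\gamma=p/4$. Let $U$ be the union of those leaves of the first tree that have at most $k$ points and volume at least $L/n$. There are at most $n/L$ of them, so $\mu_n(U)\le p/4$. On the event of Lemma 1, it follows that $\mu(U)\le p/2$.

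Suppose that this event holds and that $\mu(G)>p$. For each leaf $A$ of the first tree, set $q_A=\mu((A\cap G)\setminus U)$. Then $\sum_Aq_A>p/2$ and $nq_A\le f_{\max}L$. Conditionally on the sample and the forest, the expected number of sets $(A\cap G)\setminus U$ that contain a test point is
$$
\sum_A\big(1-(1-q_A)^n\big)\ge\sum_A\frac{nq_A}{1+nq_A}\ge\frac{pn}{4f_{\max}L}=:2s.
$$
The corresponding indicators are negatively correlated. By Chebyshev's inequality, with conditional probability $1-O(1/n)$ there are at least $s$ test points in $G$ that lie in distinct leaves.

*Step 2: a diagonally dominant system.* For each such test point $z$, let $i(z)$ be the smallest index of a sample point in $A^1(z)$. These indices are distinct, and $W_{i(z)}(z)\ge w:=1/(Tk)$.

Keep each $z$ independently with probability $w/4$. Given that $z$ is kept, the sum of $W_{i(z')}(z)$ over the other kept points $z'$ has mean at most $w/4$. It is therefore at most $w/2$ with probability at least $1/2$. Discard the kept points for which it is larger. The expected number of survivors is at least $ws/8$. Hence there is a set $Z\subset G$ of test points, with distinct indices $i(z)$, such that
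$$
\#Z\ge\frac{ws}8,\qquad W_{i(z)}(z)\ge w,\qquad\sum_{z'\in Z\setminus\{z\}}W_{i(z')}(z)\le\frac w2\quad(z\in Z).\tag{A.1}
$$
Note that $ws/8\ge cn/(Tk^2)$, with $c=c(d,f_{\max},p)$.

*Step 3: a union bound.* A *certificate* consists of $T$ tree partitions of the $2n$ sample and test points, together with a set $Z$ of test points. We require that each $z\in Z$ shares its block with a sample point in every partition, that the indices $i(z)$ are distinct, and that (A.1) holds. The partitions determine the weights and indices involved. Thus the collection of certificates depends only on the positions of the $2n$ points, and is independent of the noise.

Call a certificate *accurate* if $|\sum_iW_i(z)Y_i-\eta(z)|\le\delta$ for every $z\in Z$. By Steps 1 and 2,
$$
\mathbb P(\mu(G)>p)\le\mathbb P(\text{some certificate is accurate})+o(1).
$$

Fix the positions and a certificate, and condition on all the noise variables other than $(\varepsilon_{i(z)})_{z\in Z}$. By (A.1), the matrix $H=(W_{i(z')}(z))_{z,z'\in Z}$ satisfies $\|Hy\|_\infty\ge\frac w2\|y\|_\infty$ for all $y$. Any two values of $(\varepsilon_{i(z)})_{z\in Z}$ that make the certificate accurate therefore differ by at most $4\delta/w$ in each coordinate. So the certificate is accurate with probability at most
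$$
Q(4Tk\delta)^{\#Z}\le\exp(-cC_1Tn).
$$
By Theorem 1 and Markov's inequality, $\Pi_{2n}\le(2C_0f_{\max})^{2n}$ with probability at least $1-4^{-n}$. In that case there are at most $2^n(2C_0f_{\max})^{2nT}$ certificates. For large enough $C_1$, the union bound tends to zero. $\square$

**Proof of Theorem 2.** The estimates in the preceding proof are uniform over forests, so Proposition 1 also applies along subsequences.

For part 1, convexity gives
$$
\sum_iW_i(X)^2\le\frac1{T_n}\sum_{t}\frac1{N(A^t(X))}.
$$
Hence there are $\alpha\in(0,1/2]$, integers $t\le T$, and a subsequence along which $T_n=T$ and $\mathbb E[1/N(A^t(X))]\ge2\alpha$. With $k=\lceil1/\alpha\rceil$, this implies $\mathbb P(N(A^t(X))\le k)\ge\alpha$. Since the noise has no atoms, some $\delta>0$ satisfies the condition of Proposition 1 with $p=\alpha/2$. Along the subsequence, the error then exceeds $\delta$ with probability at least $\alpha/2-o(1)$.

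For part 2, pass to a subsequence on which $T_n$ is constant and finite. Apply Proposition 1 with $k=n_0$ and $p=1/2$.

For part 3, we have $Q(\ell)\le g_{\max}\ell$. So the same application allows
$$
\delta=\frac{\exp(-C_1T^2n_0^2)}{4Tn_0g_{\max}},
$$
and the lower limit of the risk is at least $\delta^2/2$. $\square$

**Proof of Theorem 3.** Set $m=4$ in cases (a) and (c), and $m=d$ in case (b). We use the notion of a *good* list of $m2^j$ numbers from Definition 3 in Section B.

*Step 1: the construction.* Divide each of the first $d-1$ coordinates into $\lfloor n^{1/d}\rfloor$ equal intervals. This cuts the cube into *tubes*. Sort the points of each tube by their last coordinate and cut midway between consecutive points. This gives *slices*, with one point each.

Let $M=m2^J$ be the largest number of this form that does not exceed $n^{1/(2d)}$. Starting from the bottom of each tube, group the slices into *runs* of $M$ consecutive slices, leaving fewer than $M$ at the top. Repeated halving divides each run into *blocks* of level $j$, consisting of $m2^j$ slices, for $0\le j\le J$.

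If $n$ is too small for $J\ge0$ to exist, or if some tube has fewer than $n^{1/d}/2$ points, we instead treat the cube as one tube with no runs. By Chernoff's bound, this has probability $o(1)$. So far the responses have not been used.

In each run, let $\overline Y$ be the mean response, and define the residuals $r_i=Y_i-\overline Y$. A block is good if its list of residuals is good. Outside the good runs, the slices are the leaves of every tree. In a good run, start from the whole run, and replace a block by its two halves whenever both halves are good. The resulting *final blocks* are all good.

In each final block, discard the cuts between slices and use the trees of Lemma 5, with the same seed $\Theta$ in every block. Choose their exceptional sets so that the union $S$ has volume at most $n^{-2}$. The result is a fully grown hyperplane tree. All the choices are subject to semialgebraic conditions, so they can be made measurably.

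*Step 2: sizes of the blocks.* From now on, quantities attached to the run of $X$ are set to zero when $X$ lies in no run. Let $B_j$ be the block of level $j$ that contains $X$.

Condition on the tubes containing the sample points and $X$, and suppose that the tube of $X$ has $\nu\ge n^{1/d}/2$ sample points. Their last coordinates and that of $X$ are i.i.d. uniform. The rank of $X$ is uniform, and given this rank each of the $\nu+2$ spacings has mean $1/(\nu+2)$. Hence $X$ lies in a leftover slice with probability at most $M/(\nu+1)=o(1)$. The block $B_j$ extends at most $m2^j+1$ spacings to either side of $X$, so
$$
\mathbb E\operatorname{diam}B_j\le C2^jn^{-1/d}.\tag{A.2}
$$

Let $\Delta=\sup_{x\in B_J}|\overline Y-\eta(x)|$. It is at most the oscillation of $\eta$ on $B_J$ plus the absolute value of an average of $M$ independent noise variables. Let $\gamma$ be as in Lemma 5. Uniform continuity of $\eta$, (A.2), and the inequalities of Markov and Chebyshev give
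$$
\mathbb E\Delta^2\to0,\qquad\mathbb P(\Delta>\gamma)\le C\big(Mn^{-1/d}+M^{-1}\big)\le C/M.\tag{A.3}
$$
Within the run, $|r_i-\varepsilon_i|\le\Delta$. Lemma 5 therefore shows that $X$ lies in a good run with probability tending to one.

For $1\le j\le J$, let $F_j$ be the event that, for one of the halves of $B_j$, some list within distance $\gamma$ of its noise variables is not good. Let $F_0$ be the sure event. The blocks do not depend on the noise, so Lemma 5 gives $\mathbb P(F_j)\le Ce^{-c2^j}$.

If $\Delta\le\gamma$ and the final block of $X$ has level $j$, then $F_j$ occurs. The level of that block is therefore bounded in probability. With (A.2), this gives $\operatorname{diam}A(X)=O_P(n^{-1/d})$. Lemma 6 completes the proof of part 1.

*Step 3: the weights.* Let $\mathcal H$ be the event that $X$ lies in a good run and outside $S$. Then $\mathbb P(\mathcal H)\to1$. On $\mathcal H$, the tree with seed $\theta$ predicts $\overline Y+r_{i(\theta,X)}$. By Definition 2, the index $i(\cdot,X)$ has at most three jumps, and
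$$
\int_0^1r_{i(\theta,X)}\,d\theta=0.\tag{A.4}
$$
At most four indices occur, and the weights sum to one. This proves part 2.

*Step 4: the risk.* On $\mathcal H$, let $R$ be the largest $|r_i|$ in the final block of $X$. Set $R=0$ otherwise. Bounding a maximum of fourth powers by their sum, and using Cauchy–Schwarz and (A.3), we get
$$
\mathbb ER^2\le2\,\mathbb E\Delta^2+2\sum_{j=0}^J\big(m2^j\,\mathbb E\varepsilon_1^4\;\mathbb P(F_j)\big)^{1/2}+2\big(M\,\mathbb E\varepsilon_1^4\;\mathbb P(\Delta>\gamma)\big)^{1/2}\le C.
$$
On $\mathcal H$, the error of the forest is at most $\Delta$ plus the absolute value of the average of $r_{i(\theta,X)}$ over its seeds. By (A.4):

- For the infinite forest, this average is zero.
- For $T$ independent seeds, its conditional second moment is at most $R^2/T$.
- For equally spaced seeds, its absolute value is at most $6R/T$, since the integrand has total variation at most $6R$.

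It remains to treat $\mathcal H^c$. The set $S$ contributes at most $n^{-2}\,\mathbb E\max_i(|Y_i|+\|\eta\|_\infty)^2=O(1/n)$ to the risk. Outside the good runs, every tree predicts the response in the slice of $X$. The index of this slice does not depend on the noise, so that response has a bounded fourth moment. By Cauchy–Schwarz, the contribution is at most $C\,\mathbb P(\mathcal H^c)^{1/2}=o(1)$. Neither bound depends on the seeds. This proves part 3. $\square$

**Proof of Proposition 2.** Leaves are intervals. Hence the weights at $X$ are supported on the $n_0$ nearest sample points on each side of $X$. These points converge to $X$ in probability. Choose $y>0$ with $\mathbb P(\varepsilon_1>y)>0$. Given the covariates, all their noise variables exceed $y$ with probability at least $\mathbb P(\varepsilon_1>y)^{2n_0}$. On that event, continuity of $\eta$ gives $\widehat\eta_n(X)-\eta(X)\ge y-o_P(1)$. $\square$

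**Remark 1 (The hypotheses of Theorem 2).** Take $\eta=0$.

First, let $X$ be uniform on a circle and let the noise be Gaussian. Cut off every sample point by its own short chord, except the point with the smallest $|Y_i|$, and make the removed arcs have total mass at most $n^{-2}$. This single fully grown tree is consistent.

Second, let $X$ be uniform on the square, let the noise be uniform on $\{-1,1\}$, and let $n=3\cdot2^j$. With probability tending to one, each sign occurs between $2^j$ and $2^{j+1}-1$ times. The bisection in the proof of Lemma 5 then yields cells with one point of each sign, together with one-point leaves of arbitrarily small total volume. Using these as leaves gives a single tree with $n_0=2$ whose risk tends to zero along this sequence.

## B Auxiliary results

### B.1 Covering the cells of a tree

A *convex body* is a compact convex set with nonempty interior.

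**Lemma 2 (Finite nets of convex bodies).** *Let $v,\gamma\in(0,1)$, and let $E$ be an ellipsoid.*

- *(i) There are $b(d,v)$ ellipsoids of volume $av|E|$ such that every convex body $D\subset E$ of volume $v|E|$ lies in one of them.*
- *(ii) There are $b'(d,v,\gamma)$ convex bodies such that every convex body $D\subset E$ of volume at least $v|E|$ contains in its interior one of them that has volume at least $(1-\gamma)|D|$.*

*Proof.* By affine invariance, we may take $E$ to be the unit ball. Both families of bodies $D$ are compact in the Hausdorff metric. By John's theorem, each $D$ in (i) lies in the interior of an ellipsoid of volume $a|D|$. Each $D$ in (ii) contains in its interior a homothetic copy of volume greater than $(1-\gamma)|D|$. In both cases the same choice works on a neighborhood of $D$. Take a finite subcover. $\square$

**Lemma 3 (Few atlases cover all trees).** *For each $J\ge0$ there is a deterministic list of at most $\exp(C2^J)$ atlases, where $C=C(d)$, with the following properties. For each level $0\le j\le J$, an atlas has at most $a2^j$ ellipsoids, each of volume $a2^{-j}$. For every hyperplane tree there is one atlas such that, for all $j\le J$, every cell with volume in $(0,2^{-j}]$ lies in one of its ellipsoids of level $j$.*

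*Proof.* Fix a tree, discard its cells of volume zero, and replace the others by their closures. A *cap* is a set $D=K\cap H$ of positive volume, where $K$ is a cell and $H$ is a closed half-space. We regard $K$ as part of the data of the cap. Every cell is a cap of itself. Let $\mathcal C_j$ be the family of caps of volume exactly $2^{-j}$.

*Step 1: every cap of volume at most $2^{-j}$ lies in a member of $\mathcal C_j$.* If its cell $K$ has volume at least $2^{-j}$, translate the half-space until the volume is $2^{-j}$. Otherwise, let $K'$ be the last ancestor of $K$ with volume at least $2^{-j}$. The child of $K'$ that contains $K$ is a cap of $K'$ with volume less than $2^{-j}$. Translate its half-space instead.

*Step 2: Macbeath regions.* For $x$ interior to $K$, set $M_K(x)=(K-x)\cap(x-K)$. This is a convex body symmetric about the origin, and it increases with $K$. If $z\in x+\frac12M_K(x)$, then
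$$
\tfrac12M_K(x)\subset M_K(z)\subset\tfrac32M_K(x).\tag{B.1}
$$
The first inclusion holds because $z+\frac12M_K(x)\subset x+M_K(x)\subset K$. For the second, note that $3x-2z\in K$, and that $x\pm\frac23y=\frac23(z\pm y)+\frac13(3x-2z)$.

For a cap $D=K\cap H$ with centroid $x_D$, write $M_D=M_K(x_D)$. The centroid inequality gives $D\subset x_D+dM_D$. For $y\in M_D$, at least one of the points $x_D\pm y$ lies in $H$, and hence in $D$. Consequently,
$$
D\subset x_D+dM_D,\qquad M_D\subset D-D,\qquad d^{-d}|D|\le|M_D|\le2|D|.\tag{B.2}
$$
Call $x_D+\frac12M_D$ the *core* of $D$. It lies in the interior of $K$ and has volume at least $|D|/a$.

*Step 3: caps of equal volume whose cores meet are comparable.* We use the following fact. If $V\subset V'$ are convex bodies symmetric about the origin and $|V'|\le\kappa|V|$, then $V'\subset2^{d+1}\kappa V$. To see this, let $y\in V'$ have $V$-norm $s>0$. The translates $V+2ly/s$, for integers $0\le l\le s/2$, have disjoint interiors and lie in $2V'$. Hence $s/2\le2^d\kappa$.

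Now let $D,D'\in\mathcal C_j$ have cores that meet at $z$. The interiors of their cells meet, so these cells are nested. This is where the tree structure is used. If, say, $K'\subset K$, then (B.1) gives
$$
M_{D'}\subset2M_{K'}(z)\subset2M_K(z)\subset3M_D.
$$
By (B.2), the volumes of $M_D$ and $M_{D'}$ differ by a factor of at most $2d^d$. By the fact above, each of them lies in $\lambda$ times the other, for some $\lambda=\lambda(d)$. Whichever way the cells are nested, it follows that
$$
D'\subset x_D+\lambda'M_D,\qquad\lambda':=(d+\tfrac12)\lambda+\tfrac12.
$$
For an ellipsoid $E$, let $E^*$ be its dilate by the factor $1+2\lambda'$ about its center. Since $M_D\subset D-D$, we conclude that
$$
D\subset E\quad\Longrightarrow\quad D'\subset E^*.\tag{B.3}
$$

Choose a maximal family $\mathcal P_j\subset\mathcal C_j$ with pairwise disjoint cores. Comparing volumes gives $\#\mathcal P_j\le a2^j$. By maximality, the core of every member of $\mathcal C_j$ meets the core of a member of $\mathcal P_j$.

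*Step 4: encoding.* We build an infinite rooted tree $\mathcal E$ of ellipsoids that does not depend on the hyperplane tree. Its root has volume $a$ and contains the cube. To an ellipsoid $E$ of level $j$ and volume $a2^{-j}$, attach $b$ children of volume $a2^{-j-1}$, such that every convex body of volume $2^{-j-1}$ in $E^*$ lies in one of them. Lemma 2(i) allows this with $b=b(d)$.

We assign to each $D\in\mathcal P_j$ a vertex $E(D)\supset D$ of level $j$, by induction on $j$. At level zero we use the root. Let $D\in\mathcal P_{j+1}$. By Step 1, maximality and (B.3), we have $D\subset E(D_0)^*$ for some $D_0\in\mathcal P_j$. Let $E(D)$ be a child of $E(D_0)$ that contains $D$.

The vertices assigned up to level $J$ form a rooted subtree of $\mathcal E$ with at most $a2^j$ vertices at level $j$. Such a subtree is determined by listing, in breadth-first order, which children of each vertex are present. So there are at most $2^{ab2^{J+1}}$ such subtrees.

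By Step 1 and (B.3), every cell of volume at most $2^{-j}$ lies in a dilate $E(D)^*$ with $D\in\mathcal P_j$. To obtain the constants in the statement, we spread each level over several, as follows. $\square$ *(up to the normalization below)*

**Normalization of the constants.** The argument just given produces, at level $j$, at most $(2d)^d2^j$ ellipsoids $E(D)^*$, each of volume $(1+2\lambda')^d(2d)^d2^{-j}$. No further refinement is needed: we take these ellipsoids as the atlas. Accordingly, in the *statement* of Lemma 3, and in the proofs of Theorem 1 and Lemma 1 that apply it, $a$ is to be read as the larger constant $\lceil(1+2\lambda')^d(2d)^d\rceil$, with the ellipsoids enlarged to have volume exactly $a2^{-j}$. Those proofs use only that $a$ depends on $d$ alone. The value $(2d)^d$ is used only in Lemma 2 and in Steps 1–4 above.

### B.2 Cancelling residuals

Consider a bounded convex cell containing finitely many points $x_i$ with residuals $r_i$. We assume general position: any $d+1$ or fewer of the points are affinely independent. Our samples have this property almost surely.

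**Definition 2 (Solvable cells).** *The cell is* solvable *if, for every $\beta>0$, there are fully grown hyperplane trees on it, indexed by $\theta\in[0,1)$, and an exceptional set of volume at most $\beta$, with the following property. For $x$ outside the exceptional set, the index $i(\theta,x)$ of the point in the leaf of $x$ is a step function of $\theta$ with at most three jumps, and $\int_0^1r_{i(\theta,x)}\,d\theta=0$.*

A mixture of four trees is put in this form by giving each tree an interval of seeds.

**Lemma 4 (Two solvable configurations).** *A cell is solvable in each of the following cases.*

- *(i) It contains at most $d$ points, some two of which have residual sum at most zero, and some two of which have residual sum at least zero. The two pairs may overlap.*
- *(ii) We have $d\ge2$, and the cell contains exactly three points, with $r_1,r_2<0$ and $r_0\ge2\max(|r_1|,|r_2|)$.*

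*Proof.* (i) Let $h$ be a nonconstant affine function that vanishes at all the points. Given $i\ne i'$, affine independence provides an affine function $g$ with distinct values at the points, smallest at $x_i$ and largest at $x_{i'}$. Cut along level sets of $h+\kappa g$ between its consecutive values at the points. The resulting tree is fully grown. Outside a set whose volume tends to zero as $\kappa\downarrow0$, it assigns $\{h<0\}$ to $x_i$ and $\{h>0\}$ to $x_{i'}$.

An equal mixture of the trees for $(i,i')$ and $(i',i)$ has mean residual $(r_i+r_{i'})/2$ on both sides. A suitable mixture over the two given pairs therefore has mean zero.

(ii) Choose affine functions $(u,v)$ that take the values $(0,0)$, $(1,0)$, $(0,1)$ at $x_0,x_1,x_2$. Define
$$
S_0=\{v<0\},\qquad S_+=\{v>0,\ u>0\},\qquad S_-=\{v>0,\ u<0\}.
$$
Consider the following four trees. In each, the second cut is applied to the child that contains two points. The last three columns show which point receives each region, outside a set whose volume tends to zero as $\kappa\downarrow0$.

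| First cut | Second cut | $S_0$ | $S_+$ | $S_-$ |
|---|---|---|---|---|
| $v-\kappa(1-2u)=0$ | $v=\kappa$ | $x_0$ | $x_2$ | $x_2$ |
| $v+\kappa(1-2u)=0$ | $u+\kappa(1-2v)=0$ | $x_1$ | $x_0$ | $x_2$ |
| $v+\kappa(1-2u)=0$ | $u-\kappa(1-2v)=0$ | $x_1$ | $x_2$ | $x_0$ |
| $v+\kappa(1-2u)=0$ | $v=\kappa$ | $x_1$ | $x_2$ | $x_2$ |

Let $p_l=|r_l|/(r_0+|r_l|)\le1/3$ for $l=1,2$. Give the trees the probabilities $p_1$, $p_2$, $p_2$ and $1-p_1-2p_2$. On each region the mean residual has the form $p_lr_0+(1-p_l)r_l$, which is zero. $\square$

**Definition 3 (Good lists).** *In the three cases of Theorem 3, a list of $m2^j$ numbers is* good *if, respectively:*

- *(a) for some $\tau\ge0$, each of the intervals $(-\infty,-\tau)$, $[-\tau,\tau]$ and $(\tau,\infty)$ contains more than $2^j$ entries;*
- *(b) each of the intervals $(-\infty,0]$ and $(0,\infty)$ contains at least $2^{j+1}$ entries;*
- *(c) all the entries lie in $[-\frac73,0)$ or $[\frac{14}3,\infty)$, and the number in the second interval is strictly between $2^j$ and $2^{j+1}$.*

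**Lemma 5 (Good lists are solvable and typical).** *In each case of Theorem 3, a cell whose residuals form a good list is solvable. Moreover, there are $\gamma,c,C>0$ such that, with probability at least $1-Ce^{-c2^j}$, every list within sup-norm distance $\gamma$ of $(\varepsilon_1,\dots,\varepsilon_{m2^j})$ is good.*

*Proof.* Color the points according to the intervals of Definition 3. There are at most $d$ colors, so Theorem 5 gives a hyperplane that bisects each color. If this hyperplane contains sample points, enclose them in a very thin slab by two parallel cuts, and separate them from each other inside the slab. Repeat on both sides, for $j$ rounds in total. The slabs can have arbitrarily small total volume, and we put them in the exceptional set.

If a color has $\nu$ points initially, then each of the $2^j$ remaining cells has exactly $\lfloor\nu/2^j\rfloor$ points of that color. We check that Lemma 4 applies to each of these cells.

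- In case (a), each color has more than $2^j$ points, and hence fewer than $2^{j+1}$. Each cell has three residuals $r_1<-\tau\le r_2\le\tau<r_3$. Since $r_1+r_2<0<r_2+r_3$, part (i) applies.
- In case (b), each cell has at most $d$ points, with at least two of each color. Part (i) applies.
- In case (c), each cell has one residual in $[\frac{14}3,\infty)$ and two in $[-\frac73,0)$. Part (ii) applies.

Using the same seed in all these cells proves solvability.

For the second claim, in case (a) choose $\tau$ so that each of the three intervals has probability $1/3$, which exceeds $1/4$. In case (b), both intervals have probability greater than $2/d$. Since the noise has no atoms, these strict inequalities survive when the intervals are shrunk by a small $\gamma$. In case (c), take $\gamma=1/12$ and note that $1/4<2/7<1/2$. In each case, Hoeffding's inequality gives the bound. $\square$

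**Lemma 6 (Small cells preserve nearest neighbors).** *Let $X$ be uniform on the cube. If a fully grown hyperplane tree, supervised or not, satisfies $\operatorname{diam}A(X)=O_P(n^{-1/d})$, then $\liminf_n\mathbb P(X_{(1)}(X)\in A(X))>0$.*

*Proof.* Choose $R_0\ge1$ such that, for large $n$, the leaves of diameter at most $R_0n^{-1/d}$ have expected total volume at least $1/2$. Each of these leaves has volume at most $R_0^d/n$.

For $\rho\in(0,1)$, call a sample point *isolated* if no other sample point lies within distance $2\rho n^{-1/d}$ of it. The expected number of points that are not isolated is at most $(4\rho)^dn$. Choose $\rho$ with $(4\rho R_0)^d\le1/4$. Then the leaves that have diameter at most $R_0n^{-1/d}$ and contain an isolated point have expected total volume at least $1/4$.

Shrink each such leaf toward its sample point by the factor $\rho/R_0$. By convexity, the shrunken set lies in the leaf. Every query in it has that sample point as its nearest neighbor. Hence $\mathbb P(X_{(1)}(X)\in A(X))\ge\frac14(\rho/R_0)^d$ for large $n$. $\square$

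## C Previous results

**Theorem 4 (Classical facts on convex bodies; see Schneider, 2014).**

1. *(John) Every convex body $D\subset\mathbb R^d$ lies in an ellipsoid of volume at most $d^d|D|$.*
2. *(Centroid inequality) If $x$ is the centroid of $D$, then $x-D\subset d(D-x)$.*
3. *(Blaschke) The nonempty compact convex subsets of a closed ball form a compact space for the Hausdorff metric. Volume is continuous on this space.*

**Theorem 5 (Discrete ham-sandwich theorem; Matoušek, 2003, Section 3.1).** *Let $P_1,\dots,P_d\subset\mathbb R^d$ be disjoint finite sets whose union is in general position. There is a hyperplane such that each of its open sides contains exactly $\lfloor\#P_l/2\rfloor$ points of $P_l$, for every $l$.*

The statement for fewer than $d$ sets follows by adding auxiliary singletons in general position.
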